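# A Rational Power Law for the Short-Time Sufficiency of Optimality Conditions in Nonsmooth Fractional Control Problems with Analytic Control-Affine Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constrained fractional control problems containing arbitrary norms. The dynamics is real-analytic, control-affine and strongly accessible; the numerator is convex and strongly convex in the control, the denominator is concave, and the constraints are convex. We determine, up to constant factors and in the worst case over these data, on which short intervals the first-order conditions imply global optimality. The criterion is a Lie bracket estimate, and it requires no constant rank assumption. It yields a power law. Under a fixed, sufficiently large bound on the control and on the subgradients of the data, an adjoint function of size $\Lambda$ certifies optimality on intervals of length of order $\Lambda^{-\theta}$, and not in general on longer ones. The exponent $\theta$ is a rational number determined by the dynamics near the initial point, and every rational number in $[0,1]$ occurs. At points of constant rank, $\theta=1/(\nu+1)$, where $\nu$ is the order of the first bracket obstruction, and the single cost $\int|u|^2$ already attains this exponent. A strong duality theorem holds whenever the sufficient condition does.

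## 1. INTRODUCTION

We ask when the first-order optimality conditions guarantee a global minimum in the problem

**(P)** Minimize
$$\varphi(x,u)=\frac{\Phi(x,u)}{\Psi(x,u)}=\frac{\int_a^b[f(t,x,u)+\|K(t)x\|_K+\|L(t)u\|_L]\,dt}{\int_a^b[g(t,x,u)-\|M(t)x\|_M-\|N(t)u\|_N]\,dt}$$
subject to
$$x(a)=x_a,\qquad x(b)=x_b,\tag{1.1}$$
$$\dot x=F_0(t,x)+\sum_{\alpha=1}^m u_\alpha F_\alpha(t,x),\qquad x(t)\in X,\qquad u\in L^2([a,b];\mathbb R^m),\tag{1.2}$$
$$h_i(t,x,u)+\|P_i(t)x\|_{P(i)}+\|Q_i(t)u\|_{Q(i)}\le0,\qquad i=1,\dots,k.\tag{1.3}$$

Here $X\subset\mathbb R^n$ is bounded and open, $[a,b]$ lies in a bounded open interval $I$, and $F_0,\dots,F_m$ are real-analytic near the closure of $I\times X$. The matrices and the functions $f,g,h_i$ are continuous, and the norms are arbitrary. The functions $f-\frac12|u|^2$, $-g$ and $h_i$ are convex in $(x,u)\in\mathbb R^n\times\mathbb R^m$. Feasible pairs are required to have finite $\Phi$ and $\Psi$, and we assume that $\Phi\ge0$ and $\Psi>0$ on them. The dynamics is fixed throughout. Everything else is called the *data*.

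For linear dynamics, Zalmai [19] showed that the first-order conditions are sufficient, without any strong convexity, and he derived duality theorems from them. He proposed the extension to nonlinear dynamics as a problem. The difficulty lies in the adjoint function $p$. It multiplies the second derivatives of the dynamics, and it may be arbitrarily large while the state and the control remain bounded. A direct estimate gives optimality on intervals of length of order $1/|p|$. This is the right order in contact sub-Riemannian geometry [1], whereas for linear systems there is no restriction at all. We determine what happens between these extremes.

The classical sufficient conditions impose convexity on the dynamical terms [13], and invexity conditions [7] require a kernel that has to be found for each problem. Polyak [16] obtained local convexity and duality from a regular linearization. Gusev [11] gave conditions, in terms of the controllability Gramian, for small-time reachable sets to be convex. The geometric theory proves that short arcs of a *given* extremal are optimal and locates its conjugate points [4, 5, 6]. The brackets that we use are those of the Goh and generalized Legendre–Clebsch conditions [6, Chapter 20]. They also govern the spectrum of the second variation along a given extremal [3, 8], and related bracket conditions occur in bang-bang theorems [12]. Our question is how the length of the optimal arc depends on the multiplier, uniformly over all extremals.

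Let $\tau=b-a$, let $\omega$ bound the control and the subgradients of the data, and let $\Lambda$ bound $p$. In Section 2 we define an explicit bracket quantity $\mathcal B(\tau,\omega,\Lambda)$. For $\tau\omega$ small we prove in Section 3 that every extremal is globally optimal if $\mathcal B$ is below one constant. Section 4 gives the corresponding duality theorem. In Section 5 we prove, for strongly accessible systems, that some extremal for some data is not optimal if $\mathcal B$ exceeds another constant. The power law is deduced in Section 6. In Section 7 we compute the exponent at points of constant rank, show that there it is attained by one fixed cost, and give examples with every rational exponent.

Two methods are borrowed. The coordinates of Section 3 follow Nagel, Stein and Wainger [15] and Street [17], and Lemma 7.1 adapts an argument of Agrachev [2]. We give the proofs in the form needed here.

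## 2. PRELIMINARIES

Following Dinkelbach [9], for $\lambda\ge0$ and bounded measurable $w_i\ge0$ put
$$\mathcal L=f+\|Kx\|_K+\|Lu\|_L-\lambda\big(g-\|Mx\|_M-\|Nu\|_N\big)+\sum_iw_i\big(h_i+\|P_ix\|_{P(i)}+\|Q_iu\|_{Q(i)}\big).$$
A feasible pair $(x,u)$ is an *extremal* if the following holds with $\lambda=\varphi(x,u)$. There is a $w\ge0$, with $w_i=0$ wherever the $i$th constraint is inactive, and there are a measurable subgradient $(\xi,\zeta)(t)\in\partial\mathcal L(t,x(t),u(t))$ and an absolutely continuous $p$ such that
$$\dot p=-\Big(\partial_xF_0+\sum_\alpha u_\alpha\partial_xF_\alpha\Big)^Tp+\xi,\qquad p\cdot F_\alpha=\zeta_\alpha.\tag{2.1}$$
For linear dynamics these are the conditions of [19, Theorem 3.1], where the subgradients of the norms are written out. For $1\le\omega\le\Lambda<\infty$, the extremal has *size* $(\omega,\Lambda)$ if, almost everywhere,
$$|u|\le\omega,\qquad|\zeta|\le\omega,\qquad|\xi|\le\omega^2,\qquad|p|\le\Lambda.$$
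An extremal satisfies $\int_a^b\mathcal L(t,x,u)\,dt=0$. By convexity, for all $(\bar x,\bar u)$,
$$\mathcal L(t,\bar x,\bar u)-\mathcal L(t,x,u)\ge\xi\cdot(\bar x-x)+\zeta\cdot(\bar u-u)+\tfrac12|\bar u-u|^2.\tag{2.2}$$

Write $[Y,Z]=(\partial_xZ)Y-(\partial_xY)Z$ and $\mathcal DY=\partial_tY+[F_0,Y]$. Along an extremal,
$$\frac d{dt}(p\cdot Y)=p\cdot\Big(\mathcal DY+\sum_\alpha u_\alpha[F_\alpha,Y]\Big)+\xi\cdot Y.\tag{2.3}$$
In Sections 5–7 we assume *strong accessibility*: the Lie algebra generated by the fields $\mathcal D^lF_\alpha$, $l\ge0$, $\alpha\ge1$, spans $\mathbb R^n$ at every point. For constant linear systems this is the Kalman rank condition.

Fix $z_0\in I\times X$, and let $B_R$ be the closed ball of radius $R$ about $z_0$ in $(t,x)$-space. The radius is always taken sufficiently small. The ring of analytic germs is Noetherian. Hence there is an $r$ such that, near $z_0$, each $\mathcal D^{r+1}F_\alpha$ is a combination with analytic coefficients of the $\mathcal D^lF_\beta$, $l\le r$. For $0<\tau\le1$ and $l\le r$ put $V_{l\alpha}=\tau^l\mathcal D^lF_\alpha$. For a covector $\eta$ define
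$$\ell_\tau(z,\eta)=\max|\eta\cdot V_{l\alpha}(z)|,\qquad q_\tau(z,\eta)=\max|\eta\cdot[V_{l\alpha},V_{l'\beta}](z)|,$$
$$\mathcal B_R(\tau,\omega,\Lambda)=\max\{\tau q_\tau(z,\eta):\ z\in B_R,\ \ell_\tau(z,\eta)\le\omega,\ |\eta|\le\Lambda\}.\tag{2.4}$$
The last function is homogeneous of degree one in $(\omega,\Lambda)$, and $\mathcal B_R\le C\tau\Lambda$. It vanishes for linear dynamics. Unless otherwise indicated, constants depend only on the dynamics, $X$, $z_0$ and $R$.

For a control $u$, let $\Gamma_t$ be the flow of (1.2) from time $a$ to time $t$, and let $E(u)=\Gamma_b(x_a)$. We have
$$\frac d{dt}\Gamma_t^*Y=\Gamma_t^*\Big(\mathcal DY+\sum_\alpha u_\alpha[F_\alpha,Y]\Big).\tag{2.5}$$
Put $G^u_\alpha(s,\cdot)=\Gamma_{a+\tau s}^*F_\alpha$ for $0\le s\le1$. The range of $E'(u)$ is the image under $\partial_x\Gamma_b$ of the span of the vectors $G^u_\alpha(s,x_a)$. We call $u$ *regular* if $E'(u)$ is onto.

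**Lemma 2.1.** *For small $\tau$ and $(a,x)$ near $z_0$,*
$$G^0_\alpha(s,x)=\sum_{l\le r}\sum_\beta\Big(\delta_{\alpha\beta}\frac{s^l}{l!}+\tau e_\alpha^{l\beta}(s,x)\Big)V_{l\beta}(a,x),$$
*where the functions $e_\alpha^{l\beta}$ and their $x$-derivatives of each order are uniformly bounded.*

*Proof.* We have $\tau\mathcal DV_{l\alpha}=V_{l+1,\alpha}$ for $l<r$, while $\tau\mathcal DV_{r\alpha}$ is $\tau$ times an analytic combination of the $V_{l\beta}$. By (2.5), the pullbacks of the $V_{l\alpha}$ therefore solve a linear system in $s$ whose matrix is the shift plus $\tau$ times a smooth matrix. Its fundamental solution has the stated form. ∎

**Lemma 2.2.** *Assume strong accessibility. Any control can be made regular by replacing it, on an arbitrarily short initial interval, by a control bounded by $1$.*

*Proof.* The fields $\partial_t+F_0+\sum u_\alpha F_\alpha$, $|u|\le1$, generate a Lie algebra of rank $n+1$. The accessibility theorem [12] gives constant controls $u^1,\dots,u^{n+1}$ and arbitrarily small positive durations at which the concatenated flow has rank $n+1$ with respect to the durations. Differences of consecutive partial derivatives are $n$ independent vectors. They are the images under the flow of the vectors $\sum_\alpha(u^j_\alpha-u^{j+1}_\alpha)F_\alpha$ at the switching points, so they give $n$ independent vectors in the range of $E'$. ∎

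## 3. SUFFICIENT OPTIMALITY CONDITIONS

Throughout this section we suppose that
$$(a,x_a)\in B_R,\qquad\tau\omega\le c,\qquad\mathcal B_{2R}(\tau,\omega,\Lambda)\le c,\tag{3.1}$$
where $c$ is to be chosen. By homogeneity,
$$\tau q_\tau(z,\eta)\le c\max\{\ell_\tau(z,\eta)/\omega,\ |\eta|/\Lambda\}\qquad\text{on }B_{2R}.\tag{3.2}$$

A large constant $A$ will be fixed in the proof of Theorem 3.1, and $c$ will then be taken so that $Ac$ is small. The constants in the lemmas do not depend on $A$. Put $\rho=A\tau\omega$ and $\kappa=\rho\omega/\Lambda$, so that $\tau,\kappa\le\rho\le Ac$. Let $W_1,W_2,\dots$ be the finite list of fields
$$\rho V_{l\alpha},\qquad\kappa\,\partial/\partial x_j,$$
and define the norm $\|\eta\|_z=\max_j|\eta\cdot W_j(z)|$. It is comparable to $\rho\omega\max\{\ell_\tau/\omega,|\eta|/\Lambda\}$. By (3.2), $\rho^2q_\tau\le CAc\|\eta\|$. A bracket involving $\kappa\,\partial/\partial x_j$ has length $O(\kappa)$. Hence
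$$|\eta\cdot[W_i,W_j]|\le C\|\eta\|\qquad\text{on }B_{2R}.\tag{3.3}$$
We first show that analyticity extends this estimate to longer brackets.

**Lemma 3.1.** *Each iterated bracket $Y$ of the $W_j$ satisfies $|\eta\cdot Y|\le C_Y\|\eta\|$ on $B_{3R/2}$.*

*Proof.* Let $S_k(\eta)$ be the maximum of $|\eta\cdot Y|$ over brackets of length at most $k$, so that $S_1=\|\eta\|$. Regard the $W_j$ as analytic in $(t,x,\tau,\rho,\kappa)$ near $(z_0,0,0,0)$. By the Noetherian property there is a $d$ such that the brackets of length $d+1$ are analytic combinations of shorter ones. Taking further brackets of these relations gives $S_k\le C_kS_d$ for every $k$, on a fixed neighborhood.

Freeze $t$, and let $\eta(s)$, $|s|\le1$, be a trajectory of the cotangent lift of some $W_j$. Its base point moves by $O(\rho)$, and
$$\frac d{ds}\,\eta\cdot Y=\eta\cdot[W_j,Y].$$
By Gronwall's inequality $S_d$ changes only by a bounded factor along this trajectory. By (3.3) the same is true of $S_1$.

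We claim that for each $k\le d$ and each $\varepsilon>0$,
$$S_k\le C_{k,\varepsilon}S_1+\varepsilon S_d\qquad\text{on }B_{2R-Ck\rho}.$$
This is trivial for $k=1$. Suppose that it holds for $k$, let $Y$ have length at most $k$, and put $\phi(s)=\eta(s)\cdot Y$. For $0<h\le1$,
$$|\eta\cdot[W_j,Y]|=|\phi'(0)|\le\frac2h\sup|\phi|+h\sup|\phi''|\le\frac Ch\big(C_{k,\varepsilon}S_1+\varepsilon S_d\big)+ChS_d.$$
Choosing first $h$ and then $\varepsilon$ proves the claim for $k+1$. The case $k=d$, $\varepsilon=\frac12$ gives $S_d\le CS_1$. ∎

Among the fields $W_j(a,\cdot)$, choose $Z_1,\dots,Z_n$ so that $|\det(Z_1,\dots,Z_n)(x_a)|$ is maximal. Define
$$\Theta(y)=\exp\Big(\sum_jy_jZ_j\Big)(x_a).$$

**Lemma 3.2.** *There is a $\delta>0$ such that $\Theta$ is a diffeomorphism of $\{|y|<\delta\}$ onto its image, and $\Theta$ and the fields $\Theta^*W_j(a,\cdot)$ are uniformly bounded in $C^2$.*

*Proof.* The bound on $\Theta$ is clear, since the $Z_j$ are uniformly smooth. By Cramer's rule, $\|\eta\|\le n\max_j|\eta\cdot Z_j|$ at $x_a$. Transport $\eta$ along the curve $s\mapsto\Theta(sy)$. By (3.3), each $\eta\cdot W_j$ changes by at most $C|y|\,\|\eta\|$. Hence, for small $|y|$,
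$$\|\eta\|\le C\max_j|\eta\cdot Z_j|\qquad\text{at }\Theta(y).$$
The $Z_j$ are therefore a basis at these points, and by Lemma 3.1 each bracket $Y=\sum c_jZ_j$ has bounded coefficients there. The identity
$$[Z_i,Y]=\sum_j(Z_ic_j)Z_j+\sum_jc_j[Z_i,Z_j]$$
shows that the algebra generated by all these coefficients is closed under the $Z_i$. Thus their iterated $Z$-derivatives are bounded too.

Write $[Z_i,Z_j]=\sum_lc_{ij}^lZ_l$ and $\partial\Theta/\partial y_i=\sum_jH_{ji}(y)Z_j(\Theta(y))$. By the variational equation, $J(s)=sH(sy)$ solves
$$J'=\mathrm{Id}-C(s)J,\qquad J(0)=0,\qquad C(s)_{lj}=\sum_iy_ic_{ij}^l(\Theta(sy)).\tag{3.4}$$
Hence $H=\mathrm{Id}+O(|y|)$. For any element $c_*$ of the algebra above,
$$\partial_{y_i}(c_*\circ\Theta)=\sum_jH_{ji}\,(Z_jc_*)\circ\Theta.$$
So a $C^k$ bound on $H$ gives $C^{k+1}$ bounds on the functions $c_*\circ\Theta$, and (3.4) then gives a $C^{k+1}$ bound on $H$. The fields $Y_j=\Theta^*Z_j$ are the columns of $H^{-1}$. The asserted bounds follow.

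It remains to prove injectivity. Suppose that $\Theta(y)=\Theta(y')$ with $|y|,|y'|<\delta$. For small $\delta$, the inverse function theorem gives $y'=\exp(\sum z_jY_j)(y)$ with $|z|\le C\delta$. The field $Z=\sum z_jZ_j$ then has an orbit of period $1$ through $\Theta(y)$, and its Lipschitz constant is at most $\frac12$. As in [18], $Z$ has mean zero on this orbit, so
$$\max|Z|\le\operatorname{osc}Z\le\tfrac12\max|Z|$$
there. Thus $Z=0$ on the orbit, which forces $z=0$ and $y=y'$. ∎

**Lemma 3.3.** *An extremal of size $(\omega,\Lambda)$ satisfies $\|p(a)\|\le C\rho\omega$.*

*Proof.* The extremal stays in $B_{2R}$, since $\tau\omega$ is small. Put $t=a+\tau s$ and $n_l=(p\cdot V_{l\alpha})_\alpha$, and let $\bar n$ be the maximum of $\ell_\tau$ along the extremal. From (2.3) and (3.2),
$$dn_l/ds=n_{l+1}+O\big(c(\bar n+\omega)\big),\qquad0\le l\le r,$$
where $n_{r+1}$ is to be read as $0$. Hence $(n_0,\dots,n_r)$ differs by $O(c(\bar n+\omega))$ from $(\pi,\pi',\dots,\pi^{(r)})$, for a vector polynomial $\pi$ of degree at most $r$. Now $|n_0|=|\zeta|\le\omega$, and all norms on such polynomials are equivalent. Therefore $\bar n\le C\omega+Cc\bar n$, so $\bar n\le C\omega$. Together with $|p|\le\Lambda$ this proves the lemma. ∎

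Let $\Pi(s,y)$ be the image of $\Theta(y)$ under the flow of $F_0$ from time $a$ to time $a+\tau s$. Define $\Xi:X\to\mathbb R^n$ to be the inverse of $\Pi(1,\cdot)$ on the image of $\{|y|<\delta\}$, and $0$ elsewhere. This map depends only on the dynamics and on $a,b,x_a,\omega,\Lambda$.

**Theorem 3.1.** *There is a $c>0$ with the following property. If (3.1) holds, then every extremal $(x,u)$ of size $(\omega,\Lambda)$, for any data, is the unique optimal solution of (P). Moreover, there is a $\mu\in\mathbb R^n$ such that*
$$\int_a^b\mathcal L(t,\bar x,\bar u)\,dt-\mu\cdot\big(\Xi(\bar x(b))-\Xi(x_b)\big)\ge\frac14\int_a^b|\bar u-u|^2dt\tag{3.5}$$
*for every solution $(\bar x,\bar u)$ of (1.2) with $\bar x(a)=x_a$.*

*Proof.* Put $v(s)=u(a+\tau s)/(A\omega)$ and $x=\Pi(s,y)$. The dynamics becomes
$$y'=\sum_\alpha v_\alpha g_\alpha(s,y),\qquad y(0)=0,\qquad g_\alpha=\Theta^*(\rho G^0_\alpha).$$
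By Lemmas 2.1 and 3.2, the $g_\alpha$ are uniformly $C^2$ in $y$. So there is a $\delta_1>0$ such that every control of $L^2(0,1)$ norm at most $2\delta_1$ keeps $y$ in the chart. Take $A\ge1/\delta_1$, and note that $|v|\le1/A$.

Set
$$\psi=\frac{(\partial_y\Pi)^Tp}{\tau A^2\omega^2},\qquad\tilde\xi=\frac{\xi}{A^2\omega^2},\qquad\tilde\zeta=\frac{\zeta}{A\omega}.$$
In the new coordinates (2.1) reads
$$\psi'=-\Big(\sum_\alpha v_\alpha\partial_yg_\alpha\Big)^T\psi+(\partial_y\Pi)^T\tilde\xi,\qquad\psi\cdot g_\alpha=\tilde\zeta_\alpha.$$
Lemma 3.3 gives $|\psi(0)|\le C/A$. Since $|\tilde\xi|\le A^{-2}$, it follows that $|\psi|\le C/A$ on $[0,1]$.

Take $\mu=\tau A^2\omega^2\psi(1)$. Let $\Delta$ denote the difference between barred and unbarred quantities, and let $D$ be the left side of (3.5) divided by $\tau A^2\omega^2$. By (2.2),
$$D\ge\tfrac12\|\Delta v\|_2^2+\int_0^1(\tilde\xi\cdot\Delta x+\tilde\zeta\cdot\Delta v)\,ds-\psi(1)\cdot\Delta\Xi.\tag{3.6}$$
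We must show that $D\ge\frac14\|\Delta v\|_2^2$.

Suppose first that $\|\Delta v\|_2\ge\delta_1$. Since $X$ and $\Xi$ are bounded, (3.6) gives
$$D\ge\tfrac12\|\Delta v\|_2^2-\|\Delta v\|_2/A-C/A,$$
which suffices when $A$ is large.

Otherwise the barred trajectory lies in the chart, $\Delta\Xi=\Delta y(1)$, and $\|\Delta y\|_\infty\le C\|\Delta v\|_2$. Integrating $(\psi\cdot\Delta y)'$ gives
$$\psi(1)\cdot\Delta y(1)=\int_0^1\big(\tilde\zeta\cdot\Delta v+\tilde\xi\cdot\partial_y\Pi\,\Delta y+\psi\cdot e\big)\,ds,$$
where
$$e=\sum_\alpha\Delta v_\alpha\,\Delta g_\alpha+\sum_\alpha v_\alpha\big(\Delta g_\alpha-\partial_yg_\alpha\,\Delta y\big).$$
We have $\int_0^1|e|\,ds\le C\|\Delta v\|_2^2$ and $\Delta x=\partial_y\Pi\,\Delta y+O(|\Delta y|^2)$. Hence (3.6) gives $D\ge(\frac12-C/A)\|\Delta v\|_2^2$. Fixing $A$ large, and then $c$ small, proves (3.5).

If $(\bar x,\bar u)$ is feasible, the term containing $\Xi$ vanishes, and $\int\mathcal L(t,\bar x,\bar u)\,dt\le\Phi(\bar x,\bar u)-\lambda\Psi(\bar x,\bar u)$. Thus $\varphi(\bar x,\bar u)>\lambda=\varphi(x,u)$ unless $\bar u=u$. ∎

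## 4. DUALITY MODEL

Under (3.1), the endpoint constraint can be dualized linearly in the coordinates $\Xi$, which do not depend on the integrands or on $x_b$. Consider the problem

**(D)** Maximize $\lambda$ over $\lambda\ge0$, bounded measurable $w\ge0$ and $\mu\in\mathbb R^n$, subject to
$$\int_a^b\mathcal L(t,\bar x,\bar u)\,dt\ge\mu\cdot\big(\Xi(\bar x(b))-\Xi(x_b)\big)$$
for all solutions of (1.2) with $\bar x(a)=x_a$.

**Theorem 4.1 (Weak and Strong Duality).** *Assume (3.1). Then $\varphi(\bar x,\bar u)\ge\lambda$ for all feasible solutions of (P) and (D). If (P) has an extremal of size $(\omega,\Lambda)$, then both problems have optimal solutions and their values are equal.*

*Proof.* For feasible solutions, $\Phi-\lambda\Psi\ge\int\mathcal L\,dt\ge0$. By (3.5), the multipliers $\lambda,w,\mu$ of the extremal are feasible for (D), and $\lambda$ is its objective value. ∎

## 5. FAILURE OF SUFFICIENCY

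We now show that the bound on $\mathcal B$ in (3.1) is necessary up to a constant. It is enough to use the data
$$f=\tfrac12|u-u^\circ(t)|^2,\qquad g=1,\tag{5.1}$$
with no norm terms and no constraints (1.3). Take any bounded continuous control $u$, solve the first equation of (2.1) with $\xi=0$ and $p(a)=\eta$, and put $\zeta_\alpha=p\cdot F_\alpha$. Then $u$ is an extremal for its own endpoints when $u^\circ=u-\zeta$. Define a quadratic form on $L^2([0,1];\mathbb R^m)$ by
$$\mathcal K_{u,\eta}(v)=\tau\iint_{s'<s}\sum_{\alpha,\beta}v_\alpha(s')v_\beta(s)\ \eta\cdot[G^u_\alpha(s'),G^u_\beta(s)](x_a)\,ds'\,ds.$$
For fixed $\tau$, its kernel depends continuously, in the uniform norm, on $\eta$ and on $u\in L^2$.

**Lemma 5.1.** *If $u$ is regular and $\mathcal K_{u,\eta}(v)\ge2\|v\|_2^2$ on a subspace of dimension $n+1$, then this extremal is not optimal.*

*Proof.* The subspace contains a $v\ne0$ for which $\delta u(a+\tau s)=v(s)$ lies in $\ker E'(u)$. For such a variation the standard formula for the Hessian of the endpoint map [6, Chapter 20] is
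$$p(b)\cdot E''(u)[\delta u,\delta u]=\tau\mathcal K_{u,\eta}(v).$$
By regularity there is a smooth curve through $u$ in $E^{-1}(x_b)$ with tangent $\delta u$. Along this curve $\Phi$ has first derivative zero and second derivative $\tau(\|v\|_2^2-\mathcal K_{u,\eta}(v))<0$, while $\Psi$ is constant. ∎

**Lemma 5.2.** *There is a constant $K_0$ with the following property. Let $z=(a,x_a)\in B_R$, let $\tau$ be sufficiently small, and suppose that $\tau q_\tau(z,\eta)=K_0$ and $\tau\ell_\tau(z,\eta)\le1$. Then one of the forms $\mathcal K_{0,\pm\eta}$ is at least $3\|v\|_2^2$ on a subspace of dimension $n+1$.*

*Proof.* By Lemma 2.1, the kernel of $\mathcal K_{0,\eta}$ equals $K_0k_S+O((K_0+1)\tau)$, where
$$k_S(s',s)_{\alpha\beta}=\sum_{l,l'\le r}\frac{s'^{\,l}s^{l'}}{l!\,l'!}S^{ll'}_{\alpha\beta},\qquad S^{ll'}_{\alpha\beta}=\frac{\eta\cdot[V_{l\alpha},V_{l'\beta}](z)}{q_\tau(z,\eta)}.$$
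The array $S$ lies in the compact set defined by $\max|S^{ll'}_{\alpha\beta}|=1$ and $S^{ll'}_{\alpha\beta}=-S^{l'l}_{\beta\alpha}$. The form with kernel $k_S$ is represented by the compact self-adjoint operator
$$(T_Sv)(s)=\frac12\Big(\int_0^s-\int_s^1\Big)k_S(s',s)^Tv(s')\,ds'.$$
For $v=\phi^{(r+1)}$ with $\phi\in C_c^\infty(0,1)$, integration by parts gives
$$(T_Sv)(s)=\sum_{j=0}^r(-1)^j(\partial_{s'}^jk_S)(s,s)^T\phi^{(r-j)}(s).$$
Since $k_S\ne0$, this is a nonzero differential operator with polynomial coefficients. The range of $T_S$ therefore contains nonzero functions supported in any given subinterval, and $T_S$ has infinite rank. In particular it has $n+1$ nonzero eigenvalues of the same sign, counted with multiplicity.

By continuity of the eigenvalues and compactness, there is an $\varepsilon_0>0$ such that, for every $S$, one of $\pm T_S$ has $n+1$ eigenvalues at least $\varepsilon_0$. Take $K_0=4/\varepsilon_0$. ∎

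**Theorem 5.1.** *Assume strong accessibility. There are $c,C>0$ such that, if $1\le\omega\le\Lambda$ and*
$$\tau\omega\le c,\qquad\mathcal B_R(\tau,\omega,\Lambda)\ge C,$$
*then some problem with smooth data (5.1), with $(a,x_a)\in B_R$ and $b-a=\tau$, has an extremal of size $(\omega,\Lambda)$ that is not optimal.*

*Proof.* Take $(z,\eta)$ attaining the maximum in (2.4), and scale $\eta$ down until $\tau q_\tau=K_0$. Then $\ell_\tau\le K_0\omega/C$ and $|\eta|\le K_0\Lambda/C$. Choose the sign of $\eta$ by Lemma 5.2.

For the control $u=0$ we have $\zeta_\alpha=\eta\cdot G^0_\alpha(s,x_a)$. By Lemma 2.1, if $C$ is large then $|\zeta|\le\omega/2$ and $|p|\le\Lambda/2$. By Lemma 2.2, and because regularity is an open condition, there are smooth regular controls with $|u|\le1$ arbitrarily near $0$ in $L^2$. For one that is near enough, the extremal has size $(\omega,\Lambda)$ and Lemma 5.1 applies. ∎

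## 6. THE POWER LAW

Let $T_R(\omega,\Lambda)$ be the supremum of the numbers $T\le1$ with this property: for all data, every extremal of size $(\omega,\Lambda)$ with $(a,x_a)\in B_R$ and $b-a\le T$ is optimal.

For $\theta\in[0,1]$ consider the following condition, in which $\tau^{1/0}$ means $0$.

**(I$_\theta$)** There is a ball $B_R$ such that, for every $\varepsilon>0$, some $C_\varepsilon$ satisfies
$$\tau q_\tau(z,\eta)\le\varepsilon\,\ell_\tau(z,\eta)+C_\varepsilon\tau^{1/\theta}|\eta|\tag{6.1}$$
for all $z\in B_R$, all $\eta$, and all $\tau$ below a bound depending on $\varepsilon$.

Condition (I$_1$) always holds. We need one fact about globally subanalytic functions, that is, functions definable in $\mathbb R_{\mathrm{an}}$.

**Lemma 6.1** [10, 14]. *Let $\phi(y,\Lambda)$ be positive and globally subanalytic. For each $y$ there is a rational number $e(y)$ such that $\Lambda^{e(y)}\phi(y,\Lambda)$ has a finite positive limit as $\Lambda\to\infty$. The function $e$ takes only finitely many values.*

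**Theorem 6.1.** *Assume strong accessibility. There is a least $\theta\in[0,1]$ for which (I$_\theta$) holds, and it is rational. For every sufficiently small $R$, and then every sufficiently large $\omega$, there are constants $c_\omega,C_\omega>0$ such that*
$$c_\omega\Lambda^{-\theta}\le T_R(\omega,\Lambda)\le C_\omega\Lambda^{-\theta}\qquad\text{for all }\Lambda\ge\omega.\tag{6.2}$$
*The lower bound holds for every $\omega\ge1$.*

*Proof.* Define
$$\tau_*(R,\omega,\Lambda)=\inf\big(\{\tau\in(0,1]:\mathcal B_R(\tau,\omega,\Lambda)\ge1\}\cup\{1\}\big).$$
This function is globally subanalytic and nonincreasing in each variable, and it satisfies $\min\{1,c/\Lambda\}\le\tau_*\le1$. By Lemma 6.1, for fixed $(R,\omega)$ it is asymptotic to a positive multiple of $\Lambda^{-e(R,\omega)}$. The exponent $e$ is rational, lies in $[0,1]$, is nondecreasing in $R$ and $\omega$, and takes finitely many values. Hence $e(R)=\max_\omega e(R,\omega)$ is attained for all large $\omega$, and $e(R)$ equals a constant $\theta$ for all small $R$.

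We next check that (6.1) holds on $B_R$ for all $\varepsilon$, with exponent $\vartheta$ in place of $\theta$, exactly when $e(R)\le\vartheta$. If $\tau<\tau_*(R,\omega,\Lambda)$, homogeneity gives
$$\tau q_\tau\le\ell_\tau/\omega+|\eta|/\Lambda.$$
Suppose that $e(R)\le\vartheta$, and take $\omega=1/\varepsilon$. For small $\tau$ we may take $\Lambda$ to be a small multiple of $\tau^{-1/\vartheta}$, or let $\Lambda\to\infty$ if $\vartheta=0$. This gives (6.1). Conversely, (6.1) with $\varepsilon=1/(2\omega)$ gives $\mathcal B_R\le\frac12+C_\varepsilon\tau^{1/\vartheta}\Lambda$ for small $\tau$, so $e(R,\omega)\le\vartheta$. Thus $\theta$ is the least admissible exponent.

Theorem 3.1 and the homogeneity of $\mathcal B$ give
$$T_R(\omega,\Lambda)\ge\min\{c/\omega,\ \tau_*(2R,\omega/c,\Lambda/c)\},$$
which is the lower bound. The upper bound is trivial if $\theta=0$, and also for bounded $\Lambda$. Let $\theta>0$, let $C$ be the constant of Theorem 5.1, and take $\omega$ so large that $e(R,\omega/C)=\theta$. For large $\Lambda$ there is a $\tau\le2\tau_*(R,\omega/C,\Lambda/C)$ with $\mathcal B_R(\tau,\omega,\Lambda)\ge C$ and $\tau\omega\le c$. Theorem 5.1 then gives $T_R(\omega,\Lambda)\le\tau$. ∎

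In particular, $\theta$ does not depend on the choice of $r$.

## 7. POINTS OF CONSTANT RANK AND EXAMPLES

Let $\mathcal G_l$ be the module generated by the fields $\mathcal D^jF_\alpha$, $j\le l$. We call $z_0$ a *point of constant rank* if the space $\mathcal G_l(z)$ has constant dimension near $z_0$ for each $l$. Such points form an open dense set. At such a point, let $\nu$ be the least $l$ for which an inclusion
$$[F_\alpha,\mathcal D^lF_\beta](z)\in\mathcal G_l(z)$$
fails at points arbitrarily near $z_0$. Put $\nu=\infty$ if there is no such $l$. Since $\mathcal G_l=\mathcal G_r$ for $l\ge r$, a finite $\nu$ is at most $r$.

We have $\mathcal D\mathcal G_l\subset\mathcal G_{l+1}$ and $[\mathcal DY,Z]=\mathcal D[Y,Z]-[Y,\mathcal DZ]$. Induction on $j$ therefore gives
$$[\mathcal G_j,\mathcal G_l]\subset\mathcal G_{j+l}\qquad\text{if }j+l<\nu.\tag{7.1}$$

**Theorem 7.1.** *At a point of constant rank, $\theta=1/(\nu+1)$.*

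*Proof.* By (7.1), $q_\tau\le C\ell_\tau+C\tau^\nu|\eta|$, where the last term is absent if $\nu=\infty$. Hence $\theta\le1/(\nu+1)$.

Let $\nu<\infty$. Every ball $B_R$ contains a point $z$ with a unit covector $\eta$ that annihilates $\mathcal G_\nu(z)$ but not all the vectors $[F_\alpha,\mathcal D^\nu F_\beta](z)$. By (7.1),
$$q_\tau(z,\eta)\asymp\tau^\nu,\qquad\ell_\tau(z,\eta)=O(\tau^{\nu+1}).\tag{7.2}$$
For small $\varepsilon$, this violates (6.1) with any smaller exponent $\theta$. ∎

We now show that at these points the cost need not be varied. Consider the *energy*, that is, the data (5.1) with $u^\circ=0$. For fixed $(a,x_a)\in B_R$, its extremals $(x_\pi,u_\pi)$ are determined by $\pi=p(a)$ through $u_\alpha=p\cdot F_\alpha$.

**Lemma 7.1.** *For a dense set of $\pi$, the control $u_\pi$ is regular on every interval $[a,b]$ on which it is defined.*

*Proof.* The functions $t\mapsto\Gamma_t^*F_\alpha(x_a)$ are analytic. So the rank of $E'(u_\pi)$ is the dimension of the span of their Taylor coefficients at $a$, and it does not depend on $b$. These coefficients are analytic in $\pi$, so the rank attains its maximum $k_0$ on a dense set.

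Suppose that $k_0<n$. Choose $\pi_0$ of rank $k_0$ and write $u_0=u_{\pi_0}$. Take $b$ so close to $a$ that Theorem 3.1 applies to $u_0$, that the extremals with $|\pi-\pi_0|\le1$ exist on $[a,b]$, and that $E$ is defined on the closed unit ball about $u_0$ in $L^2$. By Sard's theorem, the compact set
$$\Sigma=\{E(u_\pi):|\pi-\pi_0|\le1\}$$
has measure zero. By Lemma 2.2 there are controls $u_i\to u_0$ with $E(u_i)\notin\Sigma$.

Minimize $\frac12\|u\|_2^2+\sigma_i|E(u)-E(u_i)|^2$ on that ball. A minimizer $\hat u_i$ exists because $E$ is weakly continuous there, and $\|\hat u_i\|_2\le\|u_i\|_2$. If $\sigma_i$ is large enough, then $E(\hat u_i)\notin\Sigma$ and $E(\hat u_i)\to E(u_0)$. Inequality (3.5) now gives $\hat u_i\to u_0$. For large $i$ the minimizer is therefore interior, so it lies in the range of $E'(\hat u_i)^*$. Hence it is an extremal, and $E'(\hat u_i)$ has rank at most $k_0$.

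Write $u_0=E'(u_0)^*\mu_0$, and let $Y$ be the range of $E'(u_0)$. For large $i$, the maps $E'(\hat u_i)^*$ are uniformly injective on $Y$, and so they map $Y$ onto their ranges. Since $\hat u_i-E'(\hat u_i)^*\mu_0\to0$, we obtain
$$\hat u_i=E'(\hat u_i)^*(\mu_0+\mu_i),\qquad\mu_i\in Y,\quad\mu_i\to0.$$
Thus $\hat u_i=u_{\pi_i}$ with $\pi_i\to\pi_0$. This puts $E(\hat u_i)$ in $\Sigma$, a contradiction. ∎

**Theorem 7.2.** *Assume strong accessibility, and let $z_0$ be a point of constant rank with $\nu<\infty$. For each small $R$ there are $\omega$ and $C$ such that, for every sufficiently small $\tau$, the energy has a nonoptimal extremal of size $(\omega,C\tau^{-\nu-1})$ with $(a,x_a)\in B_R$ and $b-a=\tau$. Thus (6.2) remains true when the energy is the only cost allowed.*

*Proof.* Take $z=(a,x_a)$ and $\eta$ as in (7.2), and put $\pi=\pm K_0\eta/(\tau q_\tau(z,\eta))$. Then $|\pi|\asymp\tau^{-\nu-1}$ and $\ell_\tau(z,\pi)=O(1)$. Choose the sign by Lemma 5.2.

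We first bound $u=u_\pi$. Put $n_l=(\tau^lp\cdot\mathcal D^lF_\alpha)_\alpha$ for $l\le\nu$, and let $\mathbf n=(n_0,\dots,n_\nu)$. Then $n_0=u$ and $\mathbf n=0$ at $s=0$. As long as $|\mathbf n|\le\tau^{-1/2}$, the state moves by $O(\tau^{1/2})$ and $|p|\le C\tau^{-\nu-1}$. By (2.3) and (7.1), on that range,
$$dn_l/ds=n_{l+1}+O(\tau|\mathbf n|^2)\quad(l<\nu),\qquad dn_\nu/ds=O(1+|\mathbf n|).$$
Gronwall's inequality gives $|\mathbf n|\le C$. For small $\tau$ the extremal therefore exists on $[a,a+\tau]$ and has the stated size.

Next we compare $G^u$ with $G^0$. Iterate (2.5) $\nu+1$ times. A term of length at most $\nu$ that contains the control has $j<\nu$ applications of $\mathcal D$. By (7.1) it is a fixed field in $\mathcal G_j$, multiplied by a coefficient that is $O(\tau^{j+1})$ and independent of $x$. Up to remainders that are $O(\tau^{\nu+1})$ in $C^1$, we thus have
$$G^0_\alpha=\sum_{l\le\nu}O(\tau^l)\,\mathcal D^lF_\alpha,\qquad G^u_\alpha-G^0_\alpha=\sum O(\tau^{j+1})\,Y_j,\qquad Y_j\in\mathcal G_j,\quad j<\nu.$$
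The covector $\eta$ annihilates $[\mathcal G_j,\mathcal G_l](z)$ when $j+l<\nu$. Hence
$$\eta\cdot\big([G^u_\alpha(s'),G^u_\beta(s)]-[G^0_\alpha(s'),G^0_\beta(s)]\big)(x_a)=O(\tau^{\nu+1}),$$
and the kernels of $\mathcal K_{u,\pi}$ and $\mathcal K_{0,\pi}$ differ by $O(\tau)$. By Lemma 7.1, an arbitrarily small change of $\pi$ makes $u_\pi$ regular. Lemma 5.1 completes the proof. ∎

Where the ranks vary, other exponents appear.

**Example 7.1.** Let $\dot x_1=u$ and $\dot x_2=x_1^j$, with $j\ge2$. Then
$$\ell_\tau\asymp|\eta_1|+\tau|x_1|^{j-1}|\eta_2|,\qquad q_\tau\asymp\tau|x_1|^{j-2}|\eta_2|.$$
Thus $\theta=0$ wherever $x_1\ne0$. At $x_1=0$, Young's inequality gives (I$_{1/j}$), and the choice $x_1=\tau$, $\eta_1=0$ shows that $\theta=1/j$. So the exponent at a point is not determined by its value at nearby points of constant rank.

**Theorem 7.3.** *Every rational number in $[0,1]$ is the exponent of some strongly accessible polynomial system.*

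*Proof.* Controllable linear systems have $\theta=0$. For integers $0\le i<j$ consider, at the origin,
$$\dot x_1=u_1,\qquad\dot x_2=t^ix_1u_2+t^ju_3.$$
Put $\sigma=|t|+\tau$. Then $q_\tau\asymp\sigma^i|\eta_2|$ and $\ell_\tau\ge c\sigma^j|\eta_2|$, and the latter two quantities are comparable when $x_1=\eta_1=0$. Young's inequality gives
$$\tau\sigma^i\le\varepsilon\sigma^j+C_\varepsilon\tau^{j/(j-i)}.$$
The choice $t=\tau^{1/(j-i)}$ shows that this power of $\tau$ cannot be raised. Hence $\theta=1-i/j$. ∎

In this last example the energy also attains the exponent. On the interval with $a=\Lambda^{-1/j}$ and $\tau=4\Lambda^{-\theta}$, the choice
$$x_1=0,\qquad p=(0,\Lambda),\qquad u=(0,0,\Lambda t^j)$$
is a regular extremal whose control is bounded independently of $\Lambda$. Take $\delta x_1$ vanishing at both ends, $\delta u_2=\Lambda t^i\delta x_1$ and $\delta u_3=0$. The second variation is then
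$$\int_a^b\big(\delta\dot x_1^2-\Lambda^2t^{2i}\,\delta x_1^2\big)\,dt.$$
Since $\tau\Lambda t^i\ge4$ on the interval, it is negative for $\delta x_1=\sin(\pi(t-a)/\tau)$.

## 8. CONCLUDING REMARKS

Theorems 3.1 and 5.1 show that, for small $\tau\omega$, the single quantity (2.4) decides up to constant factors whether the first-order conditions of (P) are sufficient for all data. The norms, the denominator and the pointwise constraints enter only through the size of one subgradient.

The results have three limits. First, they take the extremal as given and do not assert that an optimal solution has bounded multipliers. Second, they use strong convexity in the control, so they do not contain the results of [19] for merely convex costs. Third, the upper bound in (6.2) is in general a worst case over the data. We have shown that the energy attains it at points of constant rank and in the example of Theorem 7.3. Whether the energy attains it at every point remains open.

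## REFERENCES

1. A. A. Agrachev, Exponential mappings for contact sub-Riemannian structures, *J. Dynam. Control Systems* **2** (1996), 321–358.
2. A. A. Agrachev, Any sub-Riemannian metric has points of smoothness, *Dokl. Math.* **79** (2009), 45–47; arXiv:0808.4059.
3. A. A. Agrachev, Spectrum of the second variation, *Proc. Steklov Inst. Math.* **304** (2019), 26–41.
4. A. A. Agrachev, D. Barilari, and L. Rizzi, Curvature: a variational approach, *Mem. Amer. Math. Soc.* **256** (2018); arXiv:1306.5318.
5. A. A. Agrachev and M. Motta, Second order optimality conditions for piecewise regular extremals in optimal control, arXiv:2607.10434 (2026).
6. A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, Berlin, 2004.
7. M. Arana-Jiménez, R. Osuna-Gómez, A. Rufián-Lizana, and G. Ruiz-Garzón, KT-invex control problem, *Appl. Math. Comput.* **197** (2008), 489–496.
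8. S. Baranzini, Operators arising as second variation of optimal control problems and their spectral asymptotics, *J. Dyn. Control Syst.* **29** (2023), 659–689.
9. W. Dinkelbach, On nonlinear fractional programming, *Management Sci.* **13** (1967), 492–498.
10. L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* **84** (1996), 497–540.
11. M. I. Gusev, The limits of applicability of the linearization method in calculating small-time reachable sets, *Ural Math. J.* **6** (2020), no. 1, 71–83.
12. A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, *SIAM J. Control* **12** (1974), 43–52.
13. O. L. Mangasarian, Sufficient conditions for the optimal control of nonlinear systems, *SIAM J. Control* **4** (1966), 139–152.
14. C. Miller, Expansions of the real field with power functions, *Ann. Pure Appl. Logic* **68** (1994), 79–94.
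15. A. Nagel, E. M. Stein, and S. Wainger, Balls and metrics defined by vector fields. I. Basic properties, *Acta Math.* **155** (1985), 103–147.
16. B. T. Polyak, Convexity of nonlinear image of a small ball with applications to optimization, *Set-Valued Anal.* **9** (2001), 159–168.
17. B. Street, Multi-parameter Carnot–Carathéodory balls and the theorem of Frobenius, *Rev. Mat. Iberoam.* **27** (2011), 645–732.
18. J. A. Yorke, Periods of periodic solutions and the Lipschitz constant, *Proc. Amer. Math. Soc.* **22** (1969), 509–512.
19. G. J. Zalmai, Optimality conditions and duality models for a class of nonsmooth constrained fractional optimal control problems, *J. Math. Anal. Appl.* **210** (1997), 114–149.
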